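\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}
\usepackage{cite}
\usepackage[boxruled]{algorithm2e}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Complexity of finding near-stationary points of convex and weakly convex functions without projections}
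\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy \cite{DD18} showed that $\widetilde O((L^2+\rho^2D^2)/\eps^2)$ stochastic subgradients and projections suffice to bring the gradient of the Moreau envelope, with parameter $1/(2\rho)$, below $\eps$ for an $L$-Lipschitz convex function on a set of diameter $D$. We show that this sum becomes a product if projections are replaced by linear optimization. For small $\eps$ and in high dimension, every randomized method needs $\Omega(L^2\rho^2D^2/\eps^4)$ linear optimization calls, even if it knows the objective. For $\rho$-weakly convex objectives with initial gap $\Delta\le\min\{L^2/\rho,\rho D^2\}$, the lower bound is $\Omega(L^2\rho^3D^2\Delta/\eps^6)$. Both bounds are attained up to constant factors, provided subgradients can be sampled at infeasible points.
\end{abstract}

\section{Introduction}

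For many constraint sets, optimizing a linear function is far cheaper than computing a projection. If the objective is convex and nonsmooth, and the goal is a small function value, the cheaper operation is enough. Thekumparampil, Jain, Netrapalli, and Oh \cite{TJNO20} reach accuracy $\eps$ with $O(\eps^{-2})$ subgradients and $O(\eps^{-2})$ linear optimization calls, which matches the projected subgradient method. A separate line of work asks for small gradients. Building on the regularization techniques of Nesterov \cite{Nes12} and Allen-Zhu \cite{AZ18}, Davis and Drusvyatskiy \cite{DD18} found near-stationary points of nonsmooth convex problems with $\widetilde O(\eps^{-2})$ stochastic subgradients and projections. Later work showed that the exponent in the number of subgradients cannot be lowered \cite{FSSSSW19,KS22}.

One might expect that the two lines combine into a projection-free method that finds near-stationary points with $\widetilde O(\eps^{-2})$ oracle calls. This note shows that no such dimension-free guarantee exists, and determines the correct complexity.

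The problem of interest is
\begin{equation}\label{eqn:problem}
\min_{x\in\cX}~g(x),
\end{equation}
where $\cX\subset\R^d$ is a compact convex set of diameter at most $D$ and $g\colon\R^d\to\R$ is $L$-Lipschitz. We fix $\rho>0$ and assume that $g$ is either convex or $\rho$-weakly convex, meaning that $g+\frac\rho2\|\cdot\|^2$ is convex. The set is available only through a starting point $z_0\in\cX$ and a {\em linear optimization oracle}
$$\lin_{\cX}(y)\in\argmax_{z\in\cX}~\langle y,z\rangle .$$
Let $\varphi$ be the sum of $g$ and the indicator function of $\cX$. Its Moreau envelope is
$$\varphi_\lambda(x)=\min_{z}\left\{\varphi(z)+\tfrac1{2\lambda}\|z-x\|^2\right\}.$$
For $\lambda<1/\rho$, and for all $\lambda>0$ in the convex case, the minimizer $\prox_{\lambda\varphi}(x)$ is unique and $\nabla\varphi_\lambda(x)=\lambda^{-1}(x-\prox_{\lambda\varphi}(x))$. We use the criterion of \cite{DD18} and call $x$ {\em $\eps$-near-stationary} if $\|\nabla\varphi_{1/(2\rho)}(x)\|\le\eps$. For such $x$, the optimality conditions for $\hat x=\prox_{\varphi/(2\rho)}(x)$ give
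\begin{equation}\label{eqn:foc}
\|x-\hat x\|\le\frac{\eps}{2\rho}\qquad\text{and}\qquad g'(\hat x;z-\hat x)\ge-\eps\|z-\hat x\|\quad\text{for all }z\in\cX,
\end{equation}
where $g'$ is the directional derivative.

With projections, the complexity established in \cite{DD18} for convex $g$ is $\widetilde O\big(\frac{L^2}{\eps^2}+\frac{\rho^2D^2}{\eps^2}\big)$. We prove that for $\eps$ below a constant multiple of $\min\{L,\rho D\}$, the optimal dimension-free number of linear optimization calls is
\begin{equation}\label{eqn:main_convex}
\Theta\left(\frac{L^2}{\eps^2}\cdot\frac{\rho^2D^2}{\eps^2}\right).
\end{equation}
This is also the cost of minimizing $g$ to accuracy $\eps^2/(4\rho)$, which trivially yields an $\eps$-near-stationary point. Regularization therefore saves subgradients, but it saves no linear optimization calls. The lower bound holds for all randomized methods, for a single objective known in advance, and in a dimension of the same order as \eqref{eqn:main_convex}.

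For $\rho$-weakly convex $g$ with $g(z_0)-\min\varphi\le\Delta$, the projected stochastic subgradient method takes $O(\rho\Delta L^2/\eps^4)$ steps \cite{DD19}. When $\Delta\le\min\{L^2/\rho,\rho D^2\}$ and $\eps$ is below a constant multiple of $\sqrt{\rho\Delta}$, we prove that the optimal dimension-free number of linear optimization calls is
\begin{equation}\label{eqn:main_weak}
\Theta\left(\frac{\rho\Delta}{\eps^2}\cdot\frac{L^2}{\eps^2}\cdot\frac{\rho^2D^2}{\eps^2}\right).
\end{equation}
The methods attaining \eqref{eqn:main_convex} and \eqref{eqn:main_weak} use, up to constants, no more stochastic subgradients than those of \cite{DD18} and \cite{DD19}. As in \cite{TJNO20}, they sample subgradients at infeasible points. We also locate the source of the loss in the convex case. Condition \eqref{eqn:foc} asks for a subgradient of $g$ and a normal vector to $\cX$ that nearly cancel at {\em one} point close to $x$. If they may be taken at {\em two} points close to $x$, then $\widetilde O((L^2+\rho^2D^2)/\eps^2)$ calls to each oracle are again enough.

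The earlier offline lower bounds for linear optimization oracles that we know of concern function values. See Jaggi \cite{Jag13} and Lan \cite{Lan13}, and the recent extensions by Garber \cite{Gar26} and Zhao \cite{Zha26}. A feasible $\eps$-near-stationary point is only guaranteed to be $O(\eps)$-optimal, so these results do not exclude the rate $\eps^{-2}$. Projection-free methods for nonsmooth nonconvex problems are analyzed, under other stationarity criteria, in \cite{SMW26,BK26}. For smooth nonconvex problems, $O(\eps^{-4})$ calls make the prox-gradient smaller than $\eps$ \cite{QLX18}, and $O(\eta^{-2})$ calls make the Frank--Wolfe gap smaller than $\eta$ \cite{LJ16}. Our construction covers smooth objectives too, and shows in particular that the latter rate is optimal in high dimension.

\subsection{Lower Bounds}\label{sec:lower}

We begin with the model. An {\em instance} consists of a set $\cX$, a point $z_0\in\cX$, and an oracle $\lin_\cX$, including its rule for breaking ties. A {\em method} knows $z_0$, all the parameters, and the entire function $g$. It makes at most $T$ adaptive, possibly randomized, calls to $\lin_\cX$ and returns an arbitrary point $\bar x\in\R^d$. We will show that $\bar x$ fails to be $\eps$-near-stationary with probability at least $1/3$. Applied with $3\eps$ in place of $\eps$, this rules out the guarantee $\EE\|\nabla\varphi_{1/(2\rho)}(\bar x)\|\le\eps$.

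To treat smooth and nonsmooth objectives together, fix $H\in[\rho,\infty]$ and define
$$\cN:=\min\left\{\frac{L^2\rho^2D^2}{\eps^4},\ \frac{H\rho D^2}{\eps^2}\right\},\qquad h_H(u):=\int_0^{\|u\|}\min\{Ht,L/2\}\,dt .$$
The function $h_H$ is convex and $\frac L2$-Lipschitz, and has an $H$-Lipschitz gradient if $H<\infty$. The main case is $H=\infty$, where $h_\infty=\frac L2\|\cdot\|$. In all cases,
$$h_H'(u;-u)=-\omega(\|u\|),\qquad\text{where }\ \omega(t):=\min\{Ht^2,Lt/2\}\ \text{ and }\ \omega(0):=0 .$$
The function $\omega$ is increasing and $L$-Lipschitz on $[0,\infty)$. Throughout this section we set
$$c:=10^{-10},\qquad \delta:=\eps/\rho,\qquad s:=6\delta,\qquad r:=D/4,$$
and assume $\eps\le c\min\{L,\rho D\}$, so that $\cN\ge c^{-2}$. No constant has been optimized.

Both constructions hide useful vertices behind groups of {\em decoys}, which are displaced by $r$ in $N$ orthogonal directions. A convex combination that puts weight $b$ on a group has displacement at least $rb/\sqrt N$. The first lemma quantifies the gain from removing it.

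\begin{lem}[Cost of the decoys]\label{lem:decoy}
Let $1\le N\le\cN/576^2$. Then for all $b\in[0,1]$ and $t\ge rb/\sqrt N$, we have
$$\omega(t)-\eps t\ge\left(36b^2-\tfrac12\right)\eps\delta .$$
\end{lem}
\begin{proof}
We have both $\eps t\le\frac\rho2t^2+\frac12\eps\delta$ and $\eps t\le Lt/4$. Since $H\ge\rho$, it follows that $\eps t\le\frac12\omega(t)+\frac12\eps\delta$. The bound on $N$ gives $Hr^2/N\ge72\eps\delta$ and $Lr/(2\sqrt N)\ge72\eps\delta$. Hence $\omega(t)\ge b^2\omega(r/\sqrt N)\ge72b^2\eps\delta$. Combining the two estimates proves the claim.
\end{proof}

We first treat convex objectives. Write $x=(u,w)\in\R^{d-1}\times\R$, and set
\begin{equation}\label{eqn:g_convex}
g(u,w):=h_H(u),\qquad N:=\min\{d-1,\lfloor\cN/576^2\rfloor\}.
\end{equation}
For signs $\sigma\in\{\pm1\}^N$ and $\theta\in\{\pm1\}$, define the polytope
$$\cX_{\sigma,\theta}:=\conv\Big(\{(r\sigma_ie_i,\pm s):i=1,\ldots,N\}\cup\{(0,\theta s)\}\Big),$$
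where $e_i$ are the coordinate vectors. Its diameter is at most $\sqrt{2r^2+4s^2}\le D$. The {\em apex} $(0,\theta s)$ is the minimizer, and the other vertices are the decoys. For $H=\infty$, averaging the decoys gives a value of order $LD/\sqrt N$ but says nothing about $\theta$. That value can be shed by moving to the apex, a distance of order $\delta+D/\sqrt N$. The resulting slope exceeds $\eps$ until $N$ is of order $(LD/(\eps\delta))^2$, which is \eqref{eqn:main_convex}.

\begin{lem}[Near-stationary points reveal the apex]\label{lem:apex}
If $x=(u,w)$ is $\eps$-near-stationary for the objective \eqref{eqn:g_convex} on $\cX_{\sigma,\theta}$, then $\theta w>0$.
\end{lem}
\begin{proof}
Write $\hat x=(\hat u,\hat w)$ as a convex combination of the vertices, with total weight $b$ on the decoys. Then $\|\hat u\|\ge\|\hat u\|_1/\sqrt N=rb/\sqrt N$ and $|\hat w-\theta s|\le12\delta b$. Taking $z$ to be the apex in \eqref{eqn:foc} yields
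$$\omega(\|\hat u\|)\le\eps\left(\|\hat u\|+12\delta b\right).$$
Lemma~\ref{lem:decoy} now gives $36b^2-\frac12\le12b$, and so $b\le\frac38$. Therefore $\theta w\ge s-12\delta b-\frac\delta2\ge\delta$.
\end{proof}

It remains to show that the oracle can conceal $\theta$. We use a sign-guessing argument of the kind developed for subgradient oracles by Braun, Guzm\'an, and Pokutta \cite{BGP17}.

\begin{thm}[Lower bound for convex functions]\label{thm:lower_convex}
Let $d\ge2$, $H\in[\rho,\infty]$, and $\eps\le c\min\{L,\rho D\}$. Let $g$ be the convex $L$-Lipschitz function \eqref{eqn:g_convex}. For every method with
$$T\le c\cdot\min\{d,\cN\},$$
there is an instance, with $\cX$ a polytope of diameter at most $D$, on which $\|\nabla\varphi_{1/(2\rho)}(\bar x)\|>\eps$ with probability at least $1/3$.
\end{thm}
\begin{proof}
Set $\sigma_1=1$ and $z_0=(re_1,s)$, and draw $\sigma_2,\ldots,\sigma_N,\theta$ independently and uniformly. Given a query $y\in\R^d$, the oracle scans the indices $1,\ldots,N$ in order of decreasing $|y_i|$, breaking ties by index. It stops at the first $i$ with $\sigma_iy_i\ge0$, and returns $(r\sigma_ie_i,s)$ if $y_d\ge0$ and $(r\sigma_ie_i,-s)$ otherwise. This vertex has value $r|y_i|+s|y_d|$. It is optimal because earlier indices $j$ have $\sigma_jy_j<0$, later ones have $|y_j|\le|y_i|$, and the apex has value at most $s|y_d|$. If the scan does not stop, the oracle returns an optimal vertex chosen by any fixed rule.

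Conditioned on the past, a sign inspected for the first time is uniform, so it stops the scan with probability at least $1/2$. Each call therefore inspects at most two new signs in expectation. Let $E$ be the event that every scan stops. If $T=0$, then $E$ is certain. If $T\ge1$, then $N-1\ge T/(576^2c)-2\ge6T$. Since $E$ can fail only when all $N-1$ random signs are inspected, Markov's inequality gives $\mathbb P(E)\ge1-\frac{2T}{N-1}\ge\frac23$.

The event $E$, and the output $\bar x=(\bar u,\bar w)$ on $E$, are determined by $\sigma$ and the randomness of the method. They are thus independent of $\theta$, and $\theta\bar w\le0$ holds with probability at least $\frac12\cdot\frac23$. The same bound holds for some fixed pair $(\sigma,\theta)$, and Lemma~\ref{lem:apex} finishes the proof.
\end{proof}

For weakly convex objectives, we chain many copies of this example. A concave term pushes the method onward from each apex, and a new group of decoys hides the next one. Fix $\Delta$ with
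\begin{equation}\label{eqn:regime}
\eps/c\le\sqrt{\rho\Delta}\le\min\{L,\rho D\},
\end{equation}
and set
$$N:=\left\lfloor\frac{\cN}{576^2}\right\rfloor,\quad J:=\left\lfloor\frac{\rho\Delta}{(52\eps)^2}\right\rfloor,\quad K:=(J-1)(N+1)+1,\quad \tau:=\frac{\eps\delta}{2K(L+\rho D)} .$$
Let $m:=K+\lceil2K^2D^2/\tau^2\rceil$, which is polynomially bounded in $L/\eps$ and $\rho D/\eps$. Split $\R^{2m}=U\oplus W$ into two $m$-dimensional coordinate subspaces, and write $x=u+w$ accordingly. The objective is
\begin{equation}\label{eqn:g_weak}
g(u+w):=h_H(u)-h_\rho(w).
\end{equation}
It is $L$-Lipschitz and $\rho$-weakly convex, and its gradient is $H$-Lipschitz if $H<\infty$.

Choose orthonormal vectors $f_1,\ldots,f_J\in W$ and orthonormal vectors $e_{j,i}\in U$, for $1\le j<J$ and $1\le i\le N$. Define the apexes and the decoys by
$$p_j:=s(2f_1+\cdots+2f_{j-1}+f_j),\qquad p_{j,i}:=p_j+sf_j+re_{j,i}.$$
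List the directions and the vertices in matching order:
\begin{align*}
(\nu_1,\ldots,\nu_K)&:=(f_1,e_{1,1},\ldots,e_{1,N},f_2,e_{2,1},\ldots,e_{J-1,N},f_J),\\
(q_1,\ldots,q_K)&:=(p_1,p_{1,1},\ldots,p_{1,N},p_2,p_{2,1},\ldots,p_{J-1,N},p_J).
\end{align*}
Every vertex after $p_j$ has $f_j$-coordinate $2s$, and every vertex after $p_{j,i}$ has $e_{j,i}$-coordinate zero. Consequently,
\begin{equation}\label{eqn:chain}
q_k\in\spn\{\nu_1,\ldots,\nu_k\}\qquad\text{and}\qquad q_l-q_k\in\spn\{\nu_k,\ldots,\nu_K\}\quad\text{for }l>k.
\end{equation}
To make the oracle prefer early vertices, we inflate them slightly. Writing $\BB(x,t)$ for the closed ball with center $x$ and radius $t$, set
\begin{equation}\label{eqn:set_weak}
\cX:=\conv\bigcup_{k=1}^K\BB\big(q_k,(K-k)\tau\big),\qquad z_0:=q_1 .
\end{equation}
Each $x=u+w\in\cX$ lies within distance $K\tau\le\delta$ of $\conv\{q_1,\ldots,q_K\}$. Using \eqref{eqn:regime}, we get
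$$\|w\|\le13\delta\sqrt J\le\tfrac14\sqrt{\Delta/\rho}\le\tfrac14\min\{D,L/\rho\}\qquad\text{and}\qquad\|x\|\le r+13\delta\sqrt J\le D/2 .$$
Thus $\cX$ has diameter at most $D$, we have $h_\rho(w)=\frac\rho2\|w\|^2$ near $\cX$, and $g(z_0)-\min\varphi\le\Delta$.

\begin{lem}[Near-stationary points lie at the end of the chain]\label{lem:chain}
If $x$ is $\eps$-near-stationary for the objective \eqref{eqn:g_weak} on the set \eqref{eqn:set_weak}, then $\|x\|\le D$ and $\langle x,f_J\rangle>2\delta$.
\end{lem}
\begin{proof}
The first claim follows from $\|x-\hat x\|\le\delta/2$. For the second, choose a convex combination
$$\tilde x=\tilde u+\tilde w=\sum_{j\le J}a_jp_j+\sum_{j<J}\sum_{i\le N}b_{j,i}\,p_{j,i}\qquad\text{with}\qquad\|\tilde x-\hat x\|\le K\tau .$$
Put $b_j:=\sum_ib_{j,i}$ for $j<J$ and $b_J:=0$. Let $\pi_j:=a_j+b_j$ and $S_j:=\pi_j+\cdots+\pi_J$. We test \eqref{eqn:foc} at the point obtained by moving all weight to the next apex:
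$$z:=\sum_{j<J}\pi_jp_{j+1}+a_Jp_J\in\cX\cap W .$$
The test shows $\Psi(\hat x)\le0$, where
$$\Psi(u+w):=\omega(\|u\|)-\eps\|u\|+\rho\langle w,z-w\rangle-\eps\|z-w\| .$$
On $\BB(0,D/2)$, the function $\Psi$ is Lipschitz with constant $L+\frac32\rho D+2\eps\le2(L+\rho D)$. The choice of $\tau$ therefore gives $\Psi(\tilde x)\le\eps\delta$.

We now bound $\Psi(\tilde x)$ from below. The definitions yield
$$z-\tilde w=s\sum_{j<J}(a_jf_j+\pi_jf_{j+1})\qquad\text{and}\qquad\langle\tilde w,f_j\rangle\ge sS_j\ge sa_j .$$
Hence $\|z-\tilde w\|\le\sqrt2s$ and
$$\rho\langle\tilde w,z-\tilde w\rangle\ge36\eps\delta\sum_{j<J}\left(a_j^2+\pi_jS_{j+1}\right).$$
Moreover, $\|\tilde u\|^2=r^2\sum_{j,i}b_{j,i}^2\ge\frac{r^2}N\sum_jb_j^2$, so Lemma~\ref{lem:decoy} applies with $b^2=\sum_jb_j^2$. Since $\frac12+6\sqrt2<9$, we obtain
$$\frac{\Psi(\tilde x)}{\eps\delta}\ge36\sum_{j<J}\left(a_j^2+b_j^2+\pi_jS_{j+1}\right)-9\ge18\sum_{j<J}\left(S_j^2-S_{j+1}^2\right)-9=9-18a_J^2,$$
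where the second inequality uses $a_j^2+b_j^2\ge\pi_j^2/2$. It follows that $a_J\ge2/3$. Thus $\langle\tilde x,f_J\rangle=sa_J\ge4\delta$, while $\|x-\tilde x\|\le\frac32\delta$.
\end{proof}

By \eqref{eqn:chain}, the support function of $\cX$ reveals at most one new direction per call. The radii in \eqref{eqn:set_weak} play the role of the offsets in Nemirovski's function \cite{NY83}, and randomized methods are handled by the usual random rotation \cite{WS17,CDHS20}.

\begin{thm}[Lower bound for weakly convex functions]\label{thm:lower_weak}
Let $H\in[\rho,\infty]$ and suppose \eqref{eqn:regime} holds. Let $g$ be the $\rho$-weakly convex $L$-Lipschitz function \eqref{eqn:g_weak} on $\R^{2m}$. For every method with
$$T\le c\cdot\frac{\rho\Delta}{\eps^2}\cdot\cN,$$
there is an instance, with diameter at most $D$ and $g(z_0)-\min\varphi\le\Delta$, on which $\|\nabla\varphi_{1/(2\rho)}(\bar x)\|>\eps$ with probability at least $1/2$.
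\end{thm}
\begin{proof}
The bound on $T$ implies $T\le(J-1)N\le K-2$. Draw the orthonormal families $(e_{j,i})$ and $(f_j)$ independently and uniformly in $U$ and $W$; the objective does not depend on them. The oracle answers the zero query with $z_0$ and normalizes all other queries, so we may assume that queries are unit vectors. Given such a query $y$, it returns $q_k+(K-k)\tau y$, where $k$ is the smallest maximizer of $\langle y,q_k\rangle-k\tau$. This point maximizes $\langle y,\cdot\rangle$ over $\cX$.

Consider a {\em truncated run}, in which call number $t$ maximizes only over $k\le t+1$. In this run, the query $y_t$ is a function of $\nu_1,\ldots,\nu_t$ and the randomness of the method. Conditioned on these, each $\nu_l$ with $l>t$ is uniform on the unit sphere of a subspace of dimension at least $m-K$. Let $\Pi_t$ be the orthogonal projection onto $\spn\{\nu_{t+1},\ldots,\nu_K\}$. Markov's inequality gives
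$$\mathbb P\left(\|\Pi_ty_t\|>\tau/D\right)\le\frac{K}{m-K}\cdot\frac{D^2}{\tau^2}\le\frac1{2K}.$$
The output of the truncated run is a function of $\nu_1,\ldots,\nu_{K-1}$ and the randomness of the method. By the same argument, the event $\langle\bar x,\nu_K\rangle>\frac\tau D\|\bar x\|$ has probability at most $\frac1{2K}$.

With probability at least $1/2$, none of these $T+1$ events occurs. In that case, \eqref{eqn:chain} shows that for all $t\le T$ and $l>t+1$,
$$\langle y_t,q_l-q_{t+1}\rangle\le D\|\Pi_ty_t\|\le(l-t-1)\tau .$$
The smallest maximizer at call $t$ is then at most $t+1$, and by induction the true and truncated runs coincide. Moreover, either $\|\bar x\|>D$ or $\langle\bar x,f_J\rangle\le\tau<2\delta$. By Lemma~\ref{lem:chain}, the output is not $\eps$-near-stationary. Averaging over the orthonormal families yields a fixed instance.
\end{proof}

Taking $H=\rho$ gives a lower bound for the Frank--Wolfe gap of an indefinite quadratic.

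\begin{cor}[Frank--Wolfe gap]\label{cor:fw}
Let $0<H<\infty$, $\Delta\le HD^2$, and $0<\eta\le c^2\Delta/4$. Consider $g(u+w)=\frac H2(\|u\|^2-\|w\|^2)$ in a suitable dimension, polynomially bounded in $HD^2/\eta$. For every method with $T\le\frac c{16}HD^2\Delta/\eta^2$, there is an instance, with diameter at most $D$ and $g(z_0)-\min\varphi\le\Delta$, on which the event
$$\bar x\in\cX\qquad\text{and}\qquad\max_{z\in\cX}~\langle\nabla g(\bar x),\bar x-z\rangle\le\eta$$
has probability at most $1/2$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower_weak} with $\rho=H$, $L=HD$, and $\eps^2=4H\eta$. The function \eqref{eqn:g_weak} then agrees with the stated quadratic on $\BB(0,D/2)\supseteq\cX$. For $x\in\cX$, optimality of $\hat x$ gives $\langle\nabla g(\hat x),x-\hat x\rangle\ge2\rho\|x-\hat x\|^2$. Therefore
$$\langle\nabla g(x),x-\hat x\rangle\ge\rho\|x-\hat x\|^2=\tfrac1{4\rho}\|\nabla\varphi_{1/(2\rho)}(x)\|^2,$$
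and the stated event implies that $\bar x$ is $\eps$-near-stationary.
\end{proof}

\subsection{Convergence Guarantees}\label{sec:upper}

We now match the lower bounds with methods that see $g$ only through stochastic subgradients. Our assumptions are those of \cite{DD18}, imposed on the whole space:
\begin{enumerate}
\item[(A1)] Independent samples $\xi_1,\xi_2,\ldots$ from a fixed distribution are available.
\item[(A2)] A measurable map $G$ satisfies $\EE_\xi[G(x,\xi)]\in\partial g(x)$ for every $x\in\R^d$.
\item[(A3)] The bound $\EE_\xi\|G(x,\xi)\|^2\le L^2$ holds for every $x\in\R^d$.
\end{enumerate}
For $\rho$-weakly convex $g$, the subdifferential is $\partial g(x)=\partial(g+\frac\rho2\|\cdot\|^2)(x)-\rho x$.

The basic step is Algorithm~\ref{alg:prox}, which approximates a proximal point. It links an infeasible sequence to a feasible one through a multiplier, an idea also used by Asgari and Neely \cite{AN22}. Each subgradient is reused for $k$ linear optimization calls, in the spirit of sliding \cite{LZ16,TJNO20}. Every subproblem is a projection onto a ball.

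\smallskip
\begin{algorithm}[H]
\KwData{Center $z\in\cX$, parameter $\mu>0$, counts $n,k\in\mathbb N$.}
Set $x_0=z$, $y_{1,1}=0$, and $\alpha=\frac{L}{D(n+3)\sqrt{nk}}$.

{\bf Step} $t=1,\ldots,n$:

\quad Sample $\xi_t$, set $G_t=G(x_{t-1},\xi_t)$, and define
$$Q_t(x)=\langle G_t,x\rangle+\tfrac\mu2\|x-z\|^2+\tfrac{\mu t}8\|x-x_{t-1}\|^2 .$$

\quad For $j=1,\ldots,k$, set
$$\left\{\begin{aligned}
x_{t,j}&=\argmin_{x\in\BB(z,D)}\{Q_t(x)+\langle y_{t,j},x\rangle\},\qquad v_{t,j}=\lin_\cX(y_{t,j}),\\
y_{t,j+1}&=\proj_{\BB(0,2L)}\big(y_{t,j}+\alpha(t+3)(x_{t,j}-v_{t,j})\big).
\end{aligned}\right.$$

\quad Set $x_t=\frac1k\sum_jx_{t,j}$, $v_t=\frac1k\sum_jv_{t,j}$, and $y_{t+1,1}=y_{t,k+1}$.

{\bf Return:} $z^+=\proj_{\BB(z,L/\mu)}(\bar v)$, where $\bar v=\frac2{n(n+7)}\sum_{t=1}^n(t+3)v_t$.
\caption{Projection-free proximal step $\mathrm{PFP}(z,\mu,n,k)$}
\label{alg:prox}
\end{algorithm}
\smallskip

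The method uses $n$ stochastic subgradients and $nk$ calls to $\lin_\cX$. Its output lies on the segment $[z,\bar v]$ and is therefore feasible.

\begin{lem}[Accuracy of the proximal step]\label{lem:prox}
Suppose (A1)--(A3) hold and $g$ is $\frac\mu2$-weakly convex. With $\hat z=\prox_{\varphi/\mu}(z)$, the output of Algorithm~\ref{alg:prox} satisfies
$$\mu^2\,\EE\|z^+-\hat z\|^2\le\frac{272L^2}n+\frac{32\mu LD}{\sqrt{nk}} .$$
\end{lem}
\begin{proof}
The function $F:=g+\frac\mu2\|\cdot-z\|^2$ is $\frac\mu2$-strongly convex. Optimality of $\hat z$ gives $\mu(z-\hat z)=\zeta+y^*$, where $\zeta\in\partial g(\hat z)$ and $y^*$ is normal to $\cX$ at $\hat z$. Since $\langle y^*,z-\hat z\rangle\le0$, we have
\begin{equation}\label{eqn:multiplier}
\mu^2\|z-\hat z\|^2+\|y^*\|^2\le\|\zeta\|^2\le L^2 .
\end{equation}

We start with the primal iterates. Strong convexity of $Q_t$ and the inclusion $\hat z\in\cX\subseteq\BB(z,D)$ yield
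$$Q_t(x_{t,j})+\langle y_{t,j},x_{t,j}\rangle+\tfrac{\mu(t+4)}8\|x_{t,j}-\hat z\|^2\le Q_t(\hat z)+\langle y_{t,j},\hat z\rangle\le Q_t(\hat z)+\langle y_{t,j},v_{t,j}\rangle .$$
Set $R_t:=\frac1k\sum_j\langle y_{t,j},x_{t,j}-v_{t,j}\rangle$. Averaging over $j$ gives
\begin{equation}\label{eqn:three_point}
Q_t(x_t)+R_t+\tfrac{\mu(t+4)}8\|x_t-\hat z\|^2\le Q_t(\hat z).
\end{equation}
By (A2), weak convexity, and Lipschitz continuity,
$$\EE\langle G_t,x_t-\hat z\rangle\ge\EE\left[g(x_t)-g(\hat z)-\tfrac\mu4\|x_{t-1}-\hat z\|^2-(L+\|G_t\|)\|x_t-x_{t-1}\|\right].$$
By Young's inequality and (A3),
$$\EE\left[(L+\|G_t\|)\|x_t-x_{t-1}\|-\tfrac{\mu t}8\|x_t-x_{t-1}\|^2\right]\le\frac{8L^2}{\mu t}.$$
Substituting both estimates into \eqref{eqn:three_point} and writing $E_t:=\EE\|x_t-\hat z\|^2$, we obtain
$$\EE[F(x_t)-F(\hat z)+R_t]\le\frac\mu8\big((t+2)E_{t-1}-(t+4)E_t\big)+\frac{8L^2}{\mu t}.$$
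Multiply by $t+3$ and sum over $t$. The terms $E_t$ telescope, and $E_0\le L^2/\mu^2$ by \eqref{eqn:multiplier}, so the right-hand sides add up to at most $(\frac32+32n)L^2/\mu$. The weights $\gamma_t:=\frac{2(t+3)}{n(n+7)}$ sum to one. With $\bar x:=\sum_t\gamma_tx_t$, convexity of $F$ gives
\begin{equation}\label{eqn:primal}
\EE\Big[F(\bar x)-F(\hat z)+\sum_t\gamma_tR_t\Big]\le\frac{68L^2}{\mu n}.
\end{equation}

Next consider the multipliers. For any $y\in\BB(0,2L)$, expand $\|y_{t,j+1}-y\|^2$, use $\|x_{t,j}-v_{t,j}\|\le2D$, and sum over all $nk$ updates. This gives
$$\sum_{t,j}(t+3)\langle y-y_{t,j},x_{t,j}-v_{t,j}\rangle\le\frac{2L^2}\alpha+2\alpha nk(n+3)^2D^2=4LD(n+3)\sqrt{nk}.$$
Dividing by $kn(n+7)/2$ and maximizing over $y$, we find
\begin{equation}\label{eqn:dual}
\sum_t\gamma_tR_t\ge2L\|\bar x-\bar v\|-\frac{8LD}{\sqrt{nk}} .
\end{equation}
We also know that $-y^*\in\partial F(\hat z)$, $\langle y^*,\bar v-\hat z\rangle\le0$, and $\|y^*\|\le L$. Hence
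$$F(\bar x)-F(\hat z)\ge\tfrac\mu4\|\bar x-\hat z\|^2-L\|\bar x-\bar v\| .$$
Together with \eqref{eqn:primal} and \eqref{eqn:dual}, this shows
\begin{equation}\label{eqn:combined}
\EE\left[\tfrac\mu4\|\bar x-\hat z\|^2+L\|\bar x-\bar v\|\right]\le\frac{68L^2}{\mu n}+\frac{8LD}{\sqrt{nk}} .
\end{equation}

Finally, $\hat z\in\BB(z,L/\mu)$ by \eqref{eqn:multiplier}. The error $e:=\|z^+-\hat z\|$ is thus at most $2L/\mu$ and at most $\|\bar v-\hat z\|$. Consequently $e^2\le e\|\bar x-\hat z\|+\frac{2L}\mu\|\bar x-\bar v\|$, which implies $e^2\le\|\bar x-\hat z\|^2+\frac{4L}\mu\|\bar x-\bar v\|$. The claim follows from \eqref{eqn:combined}.
\end{proof}

The next lemma describes how the error of one proximal step affects the following one.

\begin{lem}[Propagation of errors]\label{lem:monotone}
Let $A$ be a monotone operator. If $a\in A(p)$ and $a':=\mu(z-p')\in A(p')$ for some $\mu>0$, then
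$$\|a'\|^2\le\|a\|^2+\mu^2\|z-p\|^2 .$$
\end{lem}
\begin{proof}
With $q:=\mu(p'-p)$, the right-hand side equals
$$\|a\|^2+\|a'+q\|^2=\|a'\|^2+\|a+q\|^2+2\langle a'-a,q\rangle,$$
and the last term is nonnegative by monotonicity.
\end{proof}

The outer loop is the inexact proximal point method in Algorithm~\ref{alg:outer}. For convex problems we double the regularization in each round, following \cite{AZ18,DD18}. The second error term in Lemma~\ref{lem:prox} is proportional to $\mu$. Early rounds therefore need fewer linear optimization calls, and the total carries no logarithmic factor.

\smallskip
\begin{algorithm}[H]
\KwData{$z_0\in\cX$, counts $\cI,n\in\mathbb N$, parameters $\mu_i>0$ and $k_i\in\mathbb N$.}
{\bf Step} $i=0,\ldots,\cI-1$:

\quad Set $z_{i+1}=\mathrm{PFP}(z_i,\mu_i,n,k_i)$.

{\bf Return:} $z_0,\ldots,z_\cI$.
\caption{Projection-free proximal point method}
\label{alg:outer}
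\end{algorithm}
\smallskip

\begin{thm}[Convergence without projections]\label{thm:upper}
Suppose (A1)--(A3) hold and $\eps\le\min\{L,\rho D\}$. Set $C:=2400$ and $M:=(CL\rho D/\eps^2)^2$.
\begin{enumerate}
\item If $g$ is convex, run Algorithm~\ref{alg:outer} with
$$\cI=\left\lceil\log_2\tfrac{4\rho D}\eps\right\rceil,\quad\mu_i=2\rho\cdot2^{i-\cI},\quad n=\left\lceil\tfrac{C\cI L^2}{\eps^2}\right\rceil,\quad k_i=\left\lceil\tfrac{2^{i-\cI}M}n\right\rceil .$$
Then $\EE\|\nabla\varphi_{1/(2\rho)}(z_\cI)\|^2\le\eps^2$. The method makes $O(L^2\rho^2D^2/\eps^4)$ calls to $\lin_\cX$ and uses $O(L^2\eps^{-2}\log^2(4\rho D/\eps))$ stochastic subgradients.
\item If $g$ is $\rho$-weakly convex, $g(z_0)-\min\varphi\le\Delta$, and $\eps^2\le\rho\Delta$, run Algorithm~\ref{alg:outer} with
$$\cI=\left\lceil\tfrac{8\rho\Delta}{\eps^2}\right\rceil,\quad\mu_i=2\rho,\quad n=\left\lceil\tfrac{CL^2}{\eps^2}\right\rceil,\quad k_i=\left\lceil\tfrac Mn\right\rceil .$$
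Then a point $\bar z$ drawn uniformly from $z_0,\ldots,z_{\cI-1}$ satisfies $\EE\|\nabla\varphi_{1/(2\rho)}(\bar z)\|^2\le\eps^2$. The method makes $O(L^2\rho^3D^2\Delta/\eps^6)$ calls to $\lin_\cX$ and uses $O(\rho\Delta L^2/\eps^4)$ stochastic subgradients.
\end{enumerate}
\end{thm}
\begin{proof}
Set $\hat z_i:=\prox_{\varphi/\mu_i}(z_i)$ and $a_i:=\mu_i(z_i-\hat z_i)=\nabla\varphi_{1/\mu_i}(z_i)$.

In the convex case, $a_i\in\partial\varphi(\hat z_i)$ and $\|a_0\|\le\mu_0D\le\eps/2$. Lemma~\ref{lem:monotone} gives
\begin{equation}\label{eqn:doubling}
\|a_{i+1}\|^2\le\|a_i\|^2+4\mu_i^2\|z_{i+1}-\hat z_i\|^2 .
\end{equation}
Summing over $i$ and applying Lemma~\ref{lem:prox} conditionally on $z_i$, we get
$$\EE\|a_\cI\|^2\le\frac{\eps^2}4+\frac{1088\,\cI L^2}n+\frac{256\rho LD}{\sqrt M}\sum_{i<\cI}2^{(i-\cI)/2}\le\left(\frac14+\frac{1088+620}C\right)\eps^2\le\eps^2 .$$
The method uses $n\cI$ subgradients and $\sum_ink_i\le M+n\cI$ calls to $\lin_\cX$. Since $\cI=O(\rho D/\eps)$, we have $n\cI=O(M)$.

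In the weakly convex case, write $\mu=2\rho$. The definition of the envelope gives
$$\varphi_{1/\mu}(z_{i+1})\le\varphi(\hat z_i)+\tfrac\mu2\|z_{i+1}-\hat z_i\|^2=\varphi_{1/\mu}(z_i)-\tfrac1{2\mu}\|a_i\|^2+\tfrac\mu2\|z_{i+1}-\hat z_i\|^2 .$$
Sum over $i$, and use $\min\varphi\le\varphi_{1/\mu}\le\varphi$ and Lemma~\ref{lem:prox}, to obtain
$$\frac1\cI\sum_{i<\cI}\EE\|a_i\|^2\le\frac{4\rho\Delta}\cI+\frac{272L^2}n+\frac{64\rho LD}{\sqrt M}\le\eps^2 .$$
The method uses $n\cI$ subgradients and at most $(M+n)\cI$ calls to $\lin_\cX$.
\end{proof}

Theorems~\ref{thm:lower_convex}, \ref{thm:lower_weak}, and \ref{thm:upper} together prove \eqref{eqn:main_convex} and \eqref{eqn:main_weak}. The lower bounds are also tight, in high dimension, for finite $H$ when $g$ is known. Indeed, $k$ Frank--Wolfe steps minimize a convex function with $H$-Lipschitz gradient to accuracy $2HD^2/(k+2)$ \cite[Theorem~1]{Jag13}. For convex $g$ we have $\|\nabla\varphi_{1/(2\rho)}(x)\|^2\le4\rho(\varphi(x)-\min\varphi)$, so $O(H\rho D^2/\eps^2)$ steps suffice. For weakly convex $g$, running $k$ steps on $g+\rho\|\cdot-z\|^2$ gives $(2\rho)^2\|z^+-\hat z\|^2\le48H\rho D^2/k$, and this estimate can replace Lemma~\ref{lem:prox} in the proof above.

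Lastly, we show that the additive bound of \cite{DD18} returns if the subgradient and the normal vector may be taken at different points. Let $N_\cX(x'')$ denote the normal cone at $x''\in\cX$. For convex $g$, define
$$\cR(x)^2:=\inf\left\{\|\zeta+\nu\|^2+\rho^2\|x-x'\|^2+\rho^2\|x'-x''\|^2\right\},$$
where the infimum is over $x'\in\R^d$, $x''\in\cX$, $\zeta\in\partial g(x')$, and $\nu\in N_\cX(x'')$. If we required $x'=x''$, the resulting quantity would be within a factor of two of $\|\nabla\varphi_{1/(2\rho)}(x)\|$. One inequality is Lemma~\ref{lem:monotone}, and the other follows by taking $x'=\hat x$. To make $\cR$ small, we apply the doubling scheme to the primal-dual optimality conditions. Recursive regularization was first carried over to saddle-point problems, in the smooth setting, by Chen and Luo \cite{CL24}.

\begin{thm}[Convergence under the two-point criterion]\label{thm:split}
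Suppose $g$ is convex, (A1)--(A3) hold, and $\eps\le\bar L:=\sqrt{L^2+\rho^2D^2}$. Then a point $x\in\R^d$ with $\EE[\cR(x)^2]\le\eps^2$ can be found with
$$O\left(\frac{L^2+\rho^2D^2}{\eps^2}\cdot\log^2\frac{2\bar L}\eps\right)$$
stochastic subgradients and calls to $\lin_\cX$.
\end{thm}
\begin{proof}
Translate the problem so that the starting point is the origin. On $\R^d\times\R^d$, define
$$A(x,y):=\Big\{(\zeta+\rho y,\ \rho(v-x)):\ \zeta\in\partial g(x),\ v\in\argmax_{v'\in\cX}\langle y,v'\rangle\Big\}.$$
This is the subdifferential of a finite convex function plus a skew linear map, so it is maximal monotone with full domain. The optimality conditions for \eqref{eqn:problem} provide a zero $z^*$ of $A$ with $\|z^*\|\le\bar L/\rho$. Let $B:=\BB(0,2\bar L/\rho)$ and $\bar A:=A+N_B$, which is again maximal monotone. For $(x,y)\in B$, the estimator
$$\widehat A((x,y),\xi):=\big(G(x,\xi)+\rho y,\ \rho(\lin_\cX(y)-x)\big)$$
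has mean in $\bar A(x,y)$ and second moment at most $9\bar L^2$.

Given $z\in B$ and $0<\mu\le\rho$, let $\hat z\in B$ solve $\mu(z-\hat z)\in\bar A(\hat z)$. We approximate it by setting $w_1=z$ and
$$w_{t+1}=\proj_B\Big(w_t-\tfrac1{\mu t}\big(\widehat A(w_t,\xi_t)+\mu(w_t-z)\big)\Big),\qquad t=1,\ldots,n .$$
The search direction has second moment at most $49\bar L^2$. By monotonicity, the inner product of its conditional mean with $w_t-\hat z$ is at least $\mu\|w_t-\hat z\|^2$. Thus $E_t:=\mu^2\EE\|w_t-\hat z\|^2$ satisfies $E_{t+1}\le(1-\frac2t)E_t+49\bar L^2/t^2$. Multiplying by $t(t-1)$ and summing over $t=2,\ldots,n$ gives $E_{n+1}\le49\bar L^2/n$ for $n\ge2$.

Now start from $z_0=(0,0)$, set $\mu_i=\rho2^{i-\cI}$, and let $z_{i+1}$ be the point $w_{n+1}$ produced from $(z_i,\mu_i)$. The vectors $a_i:=\mu_i(z_i-\hat z_i)\in\bar A(\hat z_i)$ obey \eqref{eqn:doubling}, and $\|a_0\|\le2^{1-\cI}\bar L$. Hence
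$$\EE\|a_\cI\|^2\le4^{1-\cI}\bar L^2+196\,\cI\bar L^2/n .$$

Write $a_\cI=a'+\lambda\hat z_\cI$, where $a'\in A(\hat z_\cI)$, $\lambda\ge0$, and $\lambda=0$ unless $\hat z_\cI$ lies on the boundary of $B$. On the boundary we have $\|z^*\|\le\frac12\|\hat z_\cI\|$, and monotonicity of $A$ gives
$$\tfrac\lambda2\|\hat z_\cI\|^2\le\langle a_\cI,\hat z_\cI-z^*\rangle\le\tfrac32\|a_\cI\|\,\|\hat z_\cI\| .$$
In either case $\|a'\|\le4\|a_\cI\|$. Let $z_\cI=(x,y)$ and $\hat z_\cI=(x',y')$. By the definition of $A$, we have $a'=(\zeta+\rho y',\rho(x''-x'))$ with $\zeta\in\partial g(x')$, $x''\in\cX$, and $\rho y'\in N_\cX(x'')$. Since $\rho\|x-x'\|\le\|a_\cI\|$, it follows that $\cR(x)^2\le17\|a_\cI\|^2$. The choices $\cI=\lceil\log_2(12\bar L/\eps)\rceil$ and $n=\lceil6664\,\cI\bar L^2/\eps^2\rceil$ give $\EE[\cR(x)^2]\le\eps^2$ after $n\cI$ calls to each oracle.
\end{proof}

\begin{thebibliography}{99}
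\setlength{\itemsep}{-1pt}

\bibitem{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In {\em NeurIPS}, 2018.

\bibitem{AN22} K.~Asgari and M.~J. Neely. Projection-free non-smooth convex programming. arXiv preprint, 2022.

\bibitem{BGP17} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. {\em IEEE Trans. Inform. Theory}, 63(7), 2017.

\bibitem{BK26} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. {\em Math. Program.}, 184:71--120, 2020.

\bibitem{CL24} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. {\em J. Mach. Learn. Res.}, 25, 2024.

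\bibitem{DD18} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

\bibitem{DD19} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. {\em SIAM J. Optim.}, 29(1):207--239, 2019.

\bibitem{FSSSSW19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In {\em COLT}, 2019.

\bibitem{Gar26} D.~Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

\bibitem{Jag13} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In {\em ICML}, 2013.

\bibitem{KS22} G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.

\bibitem{LJ16} S.~Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

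\bibitem{Lan13} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{LZ16} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. {\em SIAM J. Optim.}, 26(2):1379--1409, 2016.

\bibitem{NY83} A.~S. Nemirovsky and D.~B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes12} Yu.~Nesterov. How to make the gradients small. {\em Optima}, 88:10--11, 2012.

\bibitem{QLX18} C.~Qu, Y.~Li, and H.~Xu. Non-convex conditional gradient sliding. In {\em ICML}, 2018.

\bibitem{SMW26} A.~Silveti-Falls, C.~Molinari, and Z.~Woodstock. Frank--Wolfe with Moreau envelope smoothing for nonsmooth nonconvex problems. arXiv:2606.00853, 2026.

\bibitem{TJNO20} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. In {\em NeurIPS}, 2020.

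\bibitem{WS17} B.~Woodworth and N.~Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

\bibitem{Zha26} R.~Zhao. On the optimal linear minimization oracle complexity of active-hull methods for minimizing convex H\"older smooth functions. arXiv:2609.34101, 2026.

\end{thebibliography}

\end{document}
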